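# Expected internode distances generically determine the root and internal branch lengths of a species tree on at least 13 species

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as NJst and ASTRID compress a collection of unrooted gene tree topologies into one matrix of average graph distances. Under the multispecies coalescent, the expectation of this matrix is known to determine the unrooted species tree topology. We show that, for binary species trees on at least 13 species and for branch lengths outside a set of measure zero, it also determines the root and the length of every internal branch in coalescent units. These are all the parameters of the gene tree topology distribution when one individual is sampled per species. Under the same assumptions, a least-squares fit to the internode distances of correctly reconstructed gene trees is a statistically consistent estimator of the rooted species tree with its branch lengths.

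## 1 Introduction

Because of incomplete lineage sorting, gene trees from different loci often disagree with one another and with the species tree. The standard model of this disagreement is the multispecies coalescent (MSC) [7]. Many scalable methods for species tree estimation first reduce the gene trees to a short list of statistics. A basic question about any such reduction is which features of the species tree survive it.

NJst [6] and ASTRID [13] keep one number for each pair of species: their graph distance, averaged over the unrooted gene trees. The expectations of these *internode distances* form an additive metric on the unrooted species tree [2, 5], which is why the methods are statistically consistent. Only the unrooted topology is read off this metric. Allman, Degnan and Rhodes [2] remark that the relationship between its edge lengths and the true branch lengths is not known. Roch [8], who proved a worst-case lower bound on the variance of internode distance, also notes that the two sets of lengths may differ. He points to the main obstacle in any such analysis: a single internode distance depends on the coalescent process in the whole tree.

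More is known for richer summaries. On five or more species, the full distribution of unrooted gene trees determines the root and all internal branch lengths [1], and quintet frequencies lead to a consistent rooting method [11]. Quartet frequencies determine the internal branch lengths of the unrooted tree [1, 14], but not the root. The exponentially many split probabilities generically determine the rooted topology, with one possible six-species exception [3]. Expected internode distances are linear functions of the split probabilities [2], and therefore a coarser summary.

Here we prove that, on at least 13 species and for generic branch lengths, the expected internode distances already determine the root and all internal branch lengths. To our knowledge neither conclusion was known. In this setting the matrix used by NJst and ASTRID determines, in expectation, the entire distribution of gene tree topologies.

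Section 2 gives the definitions and the results. Section 3 discusses their consequences and limits. Section 4 contains the proofs.

## 2 Definitions and results

**The multispecies coalescent.** A species tree $(S,\Gamma)$ is a rooted binary tree $S$ on $n$ labeled leaves, with positive finite branch lengths $\Gamma$ in coalescent units. One lineage starts at each leaf and moves toward the root $\rho$. Any two lineages in the same branch merge at rate 1, and the process continues above $\rho$ until one lineage remains. We observe the unrooted topologies $\mathcal T_1,\dots,\mathcal T_m$ of $m$ independent runs, without error.

Pendant branch lengths play no role. For each of the $n-2$ internal vertices $v\ne\rho$, let $\Gamma_v$ be the length of the branch above $v$, and put
$$x_v=e^{-\Gamma_v}\in(0,1).$$

**Internode distance.** Let $d^{\mathcal T}(a,b)$ count the edges between leaves $a$ and $b$ in $\mathcal T$. The internode distance and its expectation are
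$$\hat\delta^m(a,b)=\frac1m\sum_{j=1}^m d^{\mathcal T_j}(a,b),\qquad D(a,b)=\mathbf E\,d^{\mathcal T_1}(a,b).$$
We write $D=F_S(x)$, regarded as a vector indexed by pairs of species. Its entries are polynomials in $x$ with rational coefficients. For every $x\in(0,1)^{n-2}$, the vector $F_S(x)$ determines the unrooted topology of $S$ [2, Theorem 4.2].

**Main results.**

**Theorem 1 (Generic identifiability of the root and branch lengths).** *Let $S$ be a rooted binary tree with $n\ge13$ leaves. There is a nonzero polynomial $Q_S$ with the following property. If $x\in(0,1)^{n-2}$ and $Q_S(x)\ne0$, then for every rooted binary tree $S'$ on the same leaves and every $x'\in(0,1)^{n-2}$,*
$$F_{S'}(x')=F_S(x)\quad\Longrightarrow\quad S'=S\ \text{ and }\ x'=x.$$
*Moreover, for fixed $S$, each $x_v$ is a rational function of the expected internode distances.*

Only the true parameter $x$ has to be generic. The competitor $(S',x')$ is arbitrary.

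Let $(\hat S,\hat x)$ minimize the Euclidean norm $\|\hat\delta^m-F_{S'}(x')\|$ over all rooted binary trees $S'$ and all $x'\in[0,1]^{n-2}$.

**Theorem 2 (Consistent estimation).** *Let $S$ be a rooted binary tree with $n\ge13$ leaves. For all $x\in(0,1)^{n-2}$ outside the zero set of a nonzero polynomial, almost surely $\hat S=S$ for all large $m$ and $\hat x\to x$. Furthermore,*
$$\sqrt m\,(\hat x-x)\ \Rightarrow\ \mathcal N\!\left(0,\ (J^{\top}J)^{-1}J^{\top}\Sigma J\,(J^{\top}J)^{-1}\right),$$
*where $J$ is the Jacobian of $F_S$ at $x$ and $\Sigma$ is the covariance matrix of $d^{\mathcal T_1}$.*

## 3 Discussion

**Practical implications.** Under the assumptions of Theorem 2, the matrix that ASTRID already computes is enough in principle to root the species tree and to estimate its branch lengths. No outgroup or molecular clock is needed. The variances studied in [8] are, up to the factor $1/m$, the diagonal of $\Sigma$, so they enter the error of these estimates.

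**The inversion is not local.** A few branch lengths can be read off directly. If $((a,b),e)$ is a clade and $o$ lies outside it, the variable of the cherry $(a,b)$ equals $1-D(a,o)+D(e,o)$. For two sibling cherries, however, the same subtraction gives only the difference of their variables. The remaining information lies in the internal edge lengths of the additive metric, and these involve branches throughout the species tree. A Jacobian calculation shows that the resulting equations generically have finitely many solutions. The work lies in showing that there is only one, across all positions of the root.

**Limitations.** We do not know whether identifiability fails anywhere on the exceptional set. We also leave open the range $5\le n\le12$. Some restriction on $n$ is needed: for $n=4$ even the full unrooted gene tree distribution does not determine the root [1]. Theorem 2 is asymptotic. It gives neither a sample complexity bound nor an efficient algorithm, and it ignores gene tree estimation error.

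## 4 Identifiability from internode distance

The proof of Theorem 1 treats $F_S$ as a polynomial map of complex variables. In outline:

- The map $F_S$ is affine in the variable of each cherry, so its image is covered by straight lines.
- When the variables next to the root tend to infinity, suitable combinations of internode distances become monomials. In that limit all straight lines in the image can be listed.
- A second parametrization of the image would bring its own lines. The list shows that it cannot have a different root.
- If it has the same root, we follow its lines until a cherry disappears from both parametrizations. Repeating this leads to a seven-leaf tree, which is handled directly.

### Setting for analysis

We need some nonbinary trees. In this section a *tree* has $n\ge5$ leaves and a root with two children, called its *sides*. Every internal vertex has at least two children, at most two of which are internal. We identify a vertex $v$ with its clade, write $n_v$ for its number of leaves and $v^+$ for its parent, and write $w<v$ if $w$ is strictly below $v$.

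A *cherry* is a vertex with $n_v=2$. A *triple* is a vertex whose children are a leaf and a cherry. A *fork* is a vertex whose children are two cherries. Every binary clade with at least three leaves contains a triple or a fork.

Setting $x_c=0$ *collapses* a cherry $c$ to a leaf: up to additive constants and redundant entries, $F_S$ becomes the map of the smaller tree. If $c^+\neq\rho$, setting $x_c=1$ *contracts* the branch above $c$.

*Generic* means outside a proper algebraic subset. A point is *regular* for a polynomial map if the differential is injective there. An *observable* is an affine combination of the entries $D(a,b)$, viewed as a polynomial in $x$.

### Basic formulas

Let $I_v$ and $O_v$ be the numbers of lineages entering and leaving the branch above $v$. Let $H_k$ be the $k$-th harmonic number, and put
$$\phi_j(k)=\prod_{l=1}^{j-1}\frac{k-l}{k+l},\qquad q(k)=\phi_2(k)=\frac{k-1}{k+1}.$$
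The lineage count has generator $\mathcal Q/2$, where $\mathcal Qf(k)=k(k-1)(f(k-1)-f(k))$. One checks that $\mathcal Q\phi_j=-j(j-1)\phi_j$. Every function on the positive integers has a unique expansion $f=\sum_{j\ge1} f_j\phi_j$, and
$$\mathbf E[f(O_v)\mid I_v=k]=\sum_j f_j\,x_v^{\binom j2}\phi_j(k).\tag{1}$$
Two expansions are classical [12]: $f_j=2j-1$ for $f(k)=k$, and $f_j=(-1)^{j-1}(2j-1)$ for $f(k)=\mathbf 1\{k=1\}$. Since $\mathcal QH_k=1-k$, the function $H_k$ has coefficients $(2j-1)/(j(j-1))$ for $j\ge2$.

A merger among $k$ lineages involves a given lineage with probability $2/k$. So the expected number of mergers on the lineage of a leaf $a$ before it reaches $v$ is
$$A_a(v)=\sum_{a<w<v}2\,\mathbf E[H_{I_w}-H_{O_w}].\tag{2}$$
The lineages at $v$ are exchangeable. Hence, for leaves $a,b$ below $v$ and $o$ not below $v$,
$$D(a,o)-D(b,o)=A_a(v)-A_b(v).\tag{3}$$
This observable involves only variables strictly below $v$. Suppose $a$ lies below an internal child $w$ of $v$ and $b$ does not. Taking $j=2$ and $j=n_w$ in (1) shows that
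$$\text{the monomials }\ x_w\ \text{ and }\ \prod_{w'\le w}x_{w'}^{\binom{n_{w'}}2}\ \text{ occur in (3).}\tag{4}$$

Now let $f(k)$ be the expected distance between two given lineages among $k\ge3$, when the next event is a uniformly chosen merger among these $k$. One merger joins the two lineages, and $2(k-2)$ mergers involve exactly one of them. Therefore
$$f(k)=f(k-1)+\frac{2(k-1)-f(k-1)}{\binom k2}.\tag{5}$$
The homogeneous solutions are the multiples of $1/q$. The solutions with $r(2)=2$ and $y(2)=1$ are the mean distances in rooted and unrooted Yule trees (compare [10]):
$$r(k)=\frac{4(H_k-1)}{q(k)}-4,\qquad y(k)=r(k)-\frac1{3q(k)}.$$
Thus $r(2),r(3),r(4)=2,\frac83,\frac{29}9$ and $y(2),\dots,y(6)=1,2,\frac83,\frac{16}5,\frac{274}{75}$.

Start $k$ lineages at $v$ and treat them as leaves in place of the clade $v$. Let $\alpha_v(k)$ be the expected distance between two of them. Then $\alpha_\rho=y$. If $v$ is the most recent common ancestor of $a$ and $b$, then
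$$D(a,b)=A_a(v)+A_b(v)+\mathbf E\,\alpha_v(I_v).\tag{6}$$
For $v\ne\rho$, define $\alpha_v^+(k)$ in the same way for $k$ lineages started at the top of the branch above $v$. Given $O_v=l\geq 2$, (5) gives the expected distance $r(k)+q(l)(\alpha_v^+(l)-r(l))/q(k)$. Given $O_v=1$ it gives $r(k)$. Expand $q(\alpha_v^+-r)=\sum_{j\ge2}\lambda_j\phi_j$, with value 0 at $k=1$. By (1),
$$\alpha_v(k)=r(k)+\sum_{j\ge2}\lambda_j\,x_v^{\binom j2}\frac{\phi_j(k)}{q(k)}.\tag{7}$$
The $\lambda_j$ do not involve $x_v$ or the variables below $v$. In particular $\lambda_2=\alpha_v^+(2)-2$, $\lambda_3/5=\alpha_v^+(3)-\alpha_v^+(2)-\frac23$, and
$$\begin{aligned}\alpha_v(2)&=2+\lambda_2x_v,\\ \alpha_v(3)-\alpha_v(2)&=\tfrac23+\tfrac15\lambda_3x_v^3,\\ \alpha_v(4)-\alpha_v(3)&=\tfrac59+\tfrac2{15}\lambda_3x_v^3+\tfrac1{21}\lambda_4x_v^6.\end{aligned}\tag{8}$$

Finally, let $c=(a,b)$ be a cherry with parent $K$. Let $N$ count the lineages reaching $K$ from its other children, and put $h_k=\mathbf E\,\alpha_K(k+N)$ for $k=1,2$. These polynomials do not involve $x_c$. Choose a leaf $e$ below $K$ but not below $c$, and a leaf $o$ not below $K$. By (3) and (6),
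$$\begin{aligned}G_c&:=D(a,b)-2=x_c(h_2-2),\\ W_c&:=D(a,e)+D(b,o)-D(a,b)-D(e,o)=(1-x_c)h_1,\\ P_c&:=D(e,o)-D(a,o)=x_c-1+A_e(K).\end{aligned}\tag{9}$$
The last two formulas require $K\ne\rho$.

**Lemma 1 (Regular points).** *The point where all variables equal 1 is regular for $F_S$. If $n\ge6$ and $c$ is a cherry, so is the point where $x_c=0$ and all other variables equal 1.*

*Proof.* Differentiate at $\Gamma=0$ in a direction $(t_v)$. To first order at most one merger occurs below the root, so
$$\dot D(a,b)=C+\sum_{v>a}(n_v-1)t_v+\sum_{v>b}(n_v-1)t_v-y(n-1)\sum_{v>a,\ v>b}t_v,$$
where $C$ does not depend on $a,b$ and the sums exclude $\rho$. Suppose $\dot D=0$. The four-point combination around the branch above $v$ gives $t_v=0$ whenever $v^+\ne\rho$. Let $L,R$ be the sides, with $L$ internal. If $R$ is internal too, the same argument gives $t_L+t_R=0$. In either case, for $a,b\in L$ and $o\in R$,
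$$0=\dot D(a,o)-\dot D(a,b)=\big(y(n-1)-(n-2)\big)t_L.$$
Since $y(k)<k-1$ for $k\ge4$, all $t_v$ vanish.

At the second point, $dG_c=(y(n)-2)\,dx_c$. The remaining directions are covered by the first claim for the collapsed tree. ∎

### Lines

A *line* of a polynomial map $\Psi$ is a nonconstant holomorphic curve $\gamma(s)$, defined near $s=0$, such that $\Psi(\gamma(s))$ is affine in $s$. A line of a tree $S$ is a line of $F_S$. It is *frozen at $v$* if all the differences (3) for leaves below $v$ are constant along it.

**Lemma 2 (Limits of lines).** *Let $\Psi_k\to\Psi$ locally uniformly, let $x$ be regular for $\Psi$, and let $\gamma_k$ be lines of $\Psi_k$ with $\gamma_k(0)\to x$. After rescaling $s$ and passing to a subsequence, the $\gamma_k$ converge near 0 to a line $\gamma$ of $\Psi$ through $x$. If $\gamma$ continues analytically along a path through regular points, then for large $k$ so does $\gamma_k$, and the convergence holds near that path.*

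*Proof.* Choose coordinates of $\Psi$ with invertible Jacobian at $x$. For large $k$, the same coordinates of $\Psi_k$ have inverses on a common neighborhood, and these inverses converge. Write $\Psi_k(\gamma_k(s))=p_k+s\xi_k$. Then $\xi_k\ne0$, so we may rescale to $\|\xi_k\|=1$ and assume that $\xi_k$ converges. Applying the local inverses proves the first claim. The other coordinates remain affine by the identity theorem. For the second claim, cover the path by finitely many such neighborhoods. ∎

All limits of lines below are taken at regular points in this sense. A line through a regular point is determined by that point and its direction. Hence a limit of limits of a family of lines is again a limit of that family.

### Behavior at infinity

For $f=\sum f_j\phi_j$ and $j\ge2$, write
$$\mu=j(j-1),\qquad \epsilon=(-1)^{j-1},\qquad [f]_j=\frac{\mu f_j}{2j-1}.$$
We need the four sequences
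$$\sigma_j=[y(k+1)]_j,\qquad \tau_j=[y(k+2)]_j,$$
$$\beta_j=[q(k)(y(k+1)-r(k))]_j,\qquad \eta_j=[q(k)(y(k+2)-y(k+1))]_j.$$

**Lemma 3 (Coefficients at the root).** *We have $\sigma_3=2$, $\tau_3=\frac{12}5$ and $\eta_3=-\frac45$. For $j\ge4$,*
$$\sigma_j=4-\frac{2\epsilon}3-\frac8\mu,\qquad \tau_j=4-\frac8{\mu-2},$$
$$\beta_j=\frac{2\epsilon}3-\frac{16}{\mu(\mu-2)},\qquad \eta_j=-\frac{2\epsilon(\mu-4)}{3(\mu-2)}-\frac{16(\mu+4)}{\mu(\mu-2)^2}.$$
*In particular, for $j\ge4$, we have $\sigma_j>2$, the number $\beta_j=\tau_j-\sigma_j$ has sign $\epsilon$, and $\eta_j$ has sign $-\epsilon$.*

*Proof.* For $j=3$ use $[f]_3=6(f(1)-3f(2)+2f(3))$.

Let $j\ge4$. The bracket vanishes on $1$, $1/(k+1)$ and $1/(k+2)$, which lie in the span of $\phi_1,\phi_2,\phi_3$. Also $[k]=\mu$, $[\mathbf 1\{k=1\}]=\epsilon\mu$ and $[\mathcal Qf]=-\mu[f]$. These rules give the rows of the following table in order.

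| $f$ | $\mathcal Qf$ | $[f]$ |
|---|---|---|
| $H_k$ | $1-k$ | $1$ |
| $1/k$ | $1-\mathbf 1\{k=1\}$ | $\epsilon$ |
| $H_k/k$ | $H_k-1$ | $-1/\mu$ |
| $H_{k+1}/(k+1)$ | $H_{k+1}-q(k)-2f$ | $-1/(\mu-2)$ |
| $1/(k+1)^2$ | $3/(k+1)-1/k-2f$ | $\epsilon/(\mu-2)$ |
| $H_{k+1}/(k+1)^2$ | $(3H_{k+1}-1)/(k+1)-H_k/k-2f$ | $(2\mu+2)/(\mu(\mu-2)^2)$ |

With $g(k)=4H_k-\frac{13}3$, apply the table to
$$y(k+1)=g(k+1)\Big(1+\frac2k\Big)-4,\qquad y(k+2)=g(k+2)\Big(1+\frac2{k+1}\Big)-4,$$
$$q(k)y(k+1)=g(k+1)\Big(1-\frac2k+\frac2{k+1}\Big)-4q(k),$$
$$q(k)y(k+2)=g(k+2)\Big(1-\frac4{(k+1)^2}\Big)-4q(k),$$
and $q(k)r(k)=4H_k-4-4q(k)$. ∎

Call a tree with sides $L,R$ *reduced* if $R$ is a leaf and $n_L\ge5$, or $R$ is a cherry and $n_L\ge4$. For such a tree put $i=n_L$. Give $x_L$ weight 1, give $x_R$ weight $i-1$ if it exists, and give all other variables weight 0. Let $\theta\cdot x$ be $x$ with each variable multiplied by $\theta$ raised to its weight. The *leading form* of a polynomial is its part of highest weight. For internal vertices $v$, define the monomials
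$$M=u_\rho=\prod_{w\ne\rho}x_w^{\binom{n_w}2},\qquad u_v=M\prod_{v\le w<\rho}x_w^{-(n_w-1)}.$$
They satisfy
$$x_v^{\,n_v-1}=\frac{u_{v^+}}{u_v}\quad(v\ne\rho),\qquad\qquad \prod_{\text{leaves }a}u_{a^+}=M^{\,n-2}.\tag{10}$$

**Lemma 4 (Leading forms).** *In a reduced tree:*

1. *Every $u_v$ is the leading form of an observable $U_v$.*
2. *If $a,b$ lie on the same side, the leading form of $D(a,b)$ is a nonzero multiple of $M$. If $i\ge7$, the same holds for $D(a,o)-D(a,b)$ with $a,b\in L$ and $o\in R$.*
3. *For a cherry $c$ in $L$, the leading form of $W_c$ is a nonzero multiple of $u_c-u_{c^+}$.*

*Proof.* Let $a,b\in L$ and $o,o'\in R$. Write $I=I_L$, and read $x_R=0$ if $R$ is a leaf. By (1), (2), (6) and (7), the coefficient of $x_L^{\binom j2}$ for $j\ge2$ is $(2j-1)/\mu$ times
$$\begin{aligned}&\big(\sigma_j-2+x_R(\tau_j-\sigma_j)\big)\,\mathbf E\phi_j(I)&&\text{in }D(a,o),\\ &x_R\tau_j\,\mathbf E\phi_j(I)&&\text{in }D(o,o'),\\ &(\beta_j+x_R\eta_j)\,\mathbf E\big[\phi_j(I)/q(I);\ a,b\text{ not merged below }L\big]&&\text{in }D(a,b).\end{aligned}\tag{11}$$
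All $u_v$ with $v\ne\rho$ have the same weight, which is smaller than that of $M$. We discard all terms of still lower weight. What remains comes from $j=i$ and $j=i-1$. If $R$ is a cherry, only the multiples of $x_R$ remain for $j=i-1$.

We have $\mathbf P[I=i]=\prod_{w<L}x_w^{\binom{n_w}2}$. Let $a,b$ have most recent common ancestor $v$, and let $\pi_v$ be the probability that they merge below $L$ and that no other merger occurs below $L$. Integrating over the time of that merger gives
$$\pi_v=\mathbf P[I=i]\sum_{v\le w<L}\frac{u_w-u_{w^+}}{(n_w-1)\,u_L}.$$
Also $\mathbf P[I=i-1]$ is the sum of these probabilities over all pairs. So what remains of each entry is a linear combination of the $u_v$.

Take two pairs in $L$ with most recent common ancestors $v^+$ and $v$. By (11), the difference of their entries leaves a multiple of $u_v-u_{v^+}$. The multiple is nonzero, because $\beta_{i-1}\ne0$ when $R$ is a leaf and $\eta_{i-1}\ne0$ when $R$ is a cherry. Since (3) has weight 0, this proves part 3.

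For part 1, we may now also work modulo the differences $u_v-u_{v^+}$ with $v<L$. Only the event $I=i$ then contributes. Up to nonzero row and column factors, the coefficients of $M,u_L$ and, if present, $u_R$ in the rows of (11) are
$$\begin{pmatrix}\sigma_i-2&\sigma_{i-1}-2\\ \beta_i&\beta_{i-1}\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}\tau_i-\sigma_i&\tau_{i-1}-\sigma_{i-1}&\sigma_i-2\\ \tau_i&\tau_{i-1}&0\\ \eta_i&\eta_{i-1}&\beta_i\end{pmatrix}.$$
It suffices to show that these matrices are invertible. The first is, since its top row is positive and its bottom entries have opposite signs. The second has determinant
$$(\sigma_i-2)(\tau_i\eta_{i-1}-\tau_{i-1}\eta_i)+\beta_i(\sigma_{i-1}\tau_i-\sigma_i\tau_{i-1}).$$
For $i=4$ this equals $-512/125$. For odd $i\ge5$ both terms are positive, since $\sigma_{i-1}>\sigma_i$ and $\tau_i>\tau_{i-1}>0$. For even $i\ge6$, use $\sigma_i>4$ and the bounds
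$$2.9<\sigma_j<4.7,\quad 3.5<\tau_j<4,\quad|\eta_j|>0.5,\quad|\beta_j|<0.7\qquad(j\ge5).$$
The first term is less than $-7$, and the second is less than 7 in absolute value.

The first claim of part 2 follows from $\beta_i,\eta_i,\tau_i\ne0$. In $D(a,o)-D(a,b)$, the coefficient of $M$ is a nonzero multiple of $\sigma_i-2-\beta_i/q(i)$ if $R$ is a leaf. For $i\ge7$ this exceeds $\frac87-\frac89$. If $R$ is a cherry, it is a nonzero multiple of $\beta_i-\eta_i/q(i)$, which has sign $(-1)^{i-1}$. ∎

**Lemma 5 (Lines at infinity).** *In a reduced tree, let $x^\circ$ have coordinates that are algebraically independent over $\mathbb Q$. Suppose that for each large integer $\theta$ there is a line $\gamma_\theta$ through $\theta\cdot x^\circ$. Then, after rescaling $s$, a subsequence of the curves $\theta^{-1}\cdot\gamma_\theta$ converges to a curve $\gamma$ of one of two types:*

- *(i) One cherry variable is a nonconstant affine function, and all other variables are constant. In particular $M$ is not constant.*
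- *(ii) The side $L$ is a fork with cherries $c,c'$. The monomials $M,u_c,u_{c'}$ are constant, and $u_L$ is not.*

*If an observable is constant along every $\gamma_\theta$, its leading form is constant along $\gamma$.*

*Proof.* Apply Lemma 2 to the map consisting of the $U_v(\theta\cdot x)$, each divided by the appropriate power of $\theta$, and the differences (3) for leaves of $L$. The limit map consists of the $u_v$ and the same differences. By (10) it is regular wherever no variable vanishes. We obtain a nonconstant curve $\gamma$ through $x^\circ$ along which all these functions are affine. The last claim of the lemma is immediate.

We first show that $x_w$ is constant whenever $w<L$ and $n_w\ge3$. By (10), every monomial has a power in $\mathbb C(s)$ along $\gamma$. Such functions are linearly independent over $\mathbb C(s)$ if no two have a rational ratio, because they are eigenvectors of a Galois group with distinct characters. Take a difference (3) in which $x_w$ occurs, as in (4), and group its monomials according to rational ratio. The total is affine, so each group of irrational monomials sums to zero. At $s=0$, such a group would give an algebraic relation among the coordinates of $x^\circ$. Hence $x_w$ is rational. But $x_w^{n_w-1}$ is a ratio of affine functions and $n_w-1\ge2$, so $x_w$ is constant.

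Write $\bar f=f/f(0)$ along $\gamma$, and put $t=\bar M$ and $\ell=\bar u_L$. We now know that $\bar u_v=\ell$ for every internal $v\le L$ that is not a cherry. Apply unique factorization to the second identity in (10). If $t=1$, then $\bar u_{a^+}=1$ for every leaf $a$. If $t\ne1$, then $\bar u_{a^+}=1$ for exactly two leaves, and $\bar u_{a^+}=t$ for the others.

Suppose $\ell=t$. Then $x_L$ is constant and $\bar x_c=t/\bar u_c$ for every cherry. Since $\gamma$ is not constant, $t\ne1$. The two exceptional leaves must form a cherry, which gives type (i).

Suppose $\ell\ne t$. Let $K\le L$ be minimal with $n_K\ge3$, so that its children are leaves and cherries.

Assume first that $t\ne1$. If a cherry child $c$ of $K$ had $\bar u_c=t$, then $x_c=x_c^\circ\ell/t$ would have a pole. But $P_c$ is affine and equals $x_c-1$ or $x_c-x_{c'}$, and the pole cannot cancel because $x_c^\circ\ne x_{c'}^\circ$. So $\bar u_c=1$. If $K$ has a leaf child, then $\ell\in\{1,t\}$ and so $\ell=1$. All leaves of $K$ are therefore exceptional, contradicting $n_K\ge3$.

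Hence $t=1$. Every leaf of $L$ then lies in a cherry, each of these cherries has $\bar x_c=\ell$, and $K$ is a fork. If $K\ne L$, then by (4) a difference (3) at $K^+$ contains a monomial of degree two in the cherry variables. Along $\gamma$ this difference is a polynomial in $\ell$. Its coefficient of $\ell^2$ is nonzero by algebraic independence, so it is not affine. Thus $K=L$, which gives type (ii). ∎

### Reduction to a small side

The next lemma lets us apply Lemma 5 to trees that are not reduced.

**Lemma 6 (Trimming a frozen side).** *Let $S$ have sides $L,R$ with $R$ binary. Assume that $n_L\ge5$, or that $n_L\ge3$ and $R$ contains a triple. By fixing some variables $x_v$ with $v\le R$ at rational values, one obtains an affine subspace $\Phi$ with the following properties.*

1. *On $\Phi$, up to additive constants and redundant entries, $F_S$ is the map of the tree in which $R$ is replaced by a leaf or a cherry. It is a cherry if $R$ contains a triple.*
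2. *The point $p\in\Phi$ whose free variables all equal 1 is regular for $F_S$.*
3. *Suppose a family of lines frozen at $R$ passes through a dense set of points. Then through every regular point of $\Phi$ there is a limit of these lines that lies in $\Phi$.*

*Proof.* We repeatedly apply three rules inside $R$.

- **(a)** At a triple with cherry $c$, set $x_c=0$. The triple becomes a cherry.
- **(b)** At a triple $K$ with cherry $c$, set $x_c=\frac12$ and $x_K=0$. The triple becomes a leaf.
- **(c)** At a fork $K$ with cherries $1,2$, set $x_1=-6$, $x_2=0$ and $x_K=0$. The fork becomes a leaf.

These rules turn any binary clade into a leaf or a cherry. A clade containing a triple can be turned into either one. Indeed, this holds for the triple itself. At each of its ancestors, reduce the other child first, and then choose the outcome of the child containing the triple so as to form a new triple. This proves part 1.

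At a fork $K$, write $\Delta_k=\alpha_K(k)-\alpha_K(k-1)$. From (9),
$$\begin{aligned}G_1-G_2&=(x_1-x_2)(\alpha_K(3)-2),\\ G_2&=x_2\big(\alpha_K(3)-2+x_1\Delta_4\big),\\ W_2+G_2-\alpha_K(3)&=-2x_2+x_1x_2\Delta_4-(1-x_1)(1-x_2)\Delta_3.\end{aligned}\tag{12}$$
At the values in rule (c), the second factor of $G_2$ equals $-\frac83$.

*Part 2.* Call the vertex that a rule turns into a leaf its *cut vertex*: this is $c$ in (a), and $K$ in (b) and (c). Suppose $\lambda_2\ne0$ at the cut vertex. Then a tangent vector killed by the differential vanishes on the variables fixed by the rule. To see this, use $G_c$ in (a). Use $P_c$ and then $W_c$ in (b). Use $G_2$, then $P_1$, then $G_1-G_2$ in (c). So by Lemma 1 for the final tree, it suffices to check that $\lambda_2\ne0$ at $p$ for every cut vertex.

Recall that $\lambda_2=\alpha^+(2)-2$. A zero variable separates the process below it from the process above it. Thus a value $-6$ affects this quantity only when the cut vertex later becomes a leaf of cherry 1 in rule (c). In that case (8) gives
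$$\lambda_2=\tfrac23+\tfrac23(-6)-\tfrac19(-6)^3=\tfrac{62}3.$$
Otherwise all relevant variables lie in $[0,1]$. Then $\lambda_2>0$, because the two lineages are at distance greater than 2 with positive probability.

*Part 3.* By part 2, generic points of each intermediate subspace are regular. By Lemma 2 and induction, it is enough to treat one rule: a frozen line through a generic point of the new subspace must stay in that subspace.

For (a) this holds because $P_c=x_c-1$ is constant.

For (b) and (c), note first that $\lambda_3\ne0$ at $K$ generically. Indeed, let the new tree have $N\ge5$ leaves and set all its variables to 1. Then $\lambda_3/5=y(N+2)-y(N+1)-\frac23$, which is negative because (5) gives $y(k)-y(k-1)<4/k$.

In (b), $x_c$ is constant, so (9) shows that $\Delta_3$ is affine. By (8), $\lambda_3x_K^3$ is affine. It is also $O(s^3)$, so $x_K\equiv0$.

In (c), $x_1-x_2\equiv-6$, so $\alpha_K(3)$ is affine by (12). Hence the last expression in (12) is affine. By (8) it equals
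$$-\tfrac{14}3-\tfrac19x_2^2+O(s^3),$$
so $x_2'(0)=0$. The affine function $G_2$ then has a double zero, so $x_2\equiv0$. The last expression in (12) becomes $-7\Delta_3$, and $x_K\equiv0$ follows as in (b). ∎

The points $\theta\cdot x^\circ$ of Lemma 5, taken in $\Phi$, are regular for $F_S$. This follows from part 2, since $F_S$ and $\Phi$ are defined over $\mathbb Q$.

### Identifying the root

Let $S$ and $S'$ be trees on the same leaves, each with $d$ variables. A *match* is an irreducible $d$-dimensional subvariety
$$\mathcal Z\subseteq\{(x,x'):F_S(x)=F_{S'}(x')\}$$
whose two projections have dense image. When $S'=S$ we call it a *self-match*. The diagonal is always a self-match.

Near a generic point $(x,x')$ of a match, both projections are local isomorphisms. Let $c$ be a cherry of $S'$. Vary $x'_c$ affinely, keep the rest of $x'$ fixed, and let $x$ follow within $\mathcal Z$. Since $F_{S'}$ is affine in $x'_c$, the point $x$ traces a line of $S$. We call these the *$c$-lines* of $\mathcal Z$.

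The $c$-lines pass through a dense set of points, and their analytic continuations still come from points of $\mathcal Z$. The differences (3) belonging to any clade of $S'$ disjoint from $c$ are constant along them. The quantities $h_1(x')$ and $h_2(x')-2$ attached to $c$ are also constant, and we use only lines on which both are nonzero.

**Lemma 7 (Different roots).** *Let $S\ne S'$ be rootings of the same unrooted binary tree with $n\ge13$ leaves. Then either $F_S$ and $F_{S'}$ have disjoint images on $(0,1)^{n-2}$, or there is no match between $S$ and $S'$.*

*Proof.* Let $o,o'$ be two leaves with a common neighbor in the unrooted tree, and let $a$ be another leaf. If the root lies on neither of their pendant edges, then $D(a,o)=D(a,o')$. We claim that $D(a,o)<D(a,o')$ if the root lies on the pendant edge of $o$.

In that case the sides are $o$ and a clade $L$ with child $o'$. Condition on $O_L=l$. Among $k$ lineages at $L$, let $f(k)$ be the expected distance between two of them, and let $f_o(k)$ be the expected distance from one of them to $o$. These agree at $k=\max(l,2)$. For larger $k$ we have $f_o(k)-f_o(k-1)=2/k$, while (5) gives
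$$f(k)-f(k-1)=\frac2k+\frac{k-1-f(k-1)}{\binom k2}.$$
Here $f(k-1)$ is a mean distance in a tree with $k$ leaves. It is at most $k-1$, and strictly less when $k\ge4$. The event $\{I_L\ge4,\ O_L<I_L\}$ has positive probability, so the claim follows. Therefore the images are disjoint if either root lies on such a pendant edge.

Assume that neither does. Name the sides $L,R$ of $S$ so that the root of $S'$ lies on an edge below $L$. Name the sides $L',R'$ of $S'$ symmetrically. Then $R$ and $R'$ are disjoint, so after exchanging the trees if necessary, $n_L\ge7$. Let $L_1,L_2$ be the children of $L$, with $R'\subseteq L_2$.

We may assume that $L_2$ is not a leaf. If it is, then $R'=L_2$, and $R$ is not a leaf by our assumption. Exchanging the trees then gives a side with $n-1$ leaves in which $R$ plays the role of $L_2$.

Choose a cherry $c$ in $L_2$. It is also a cherry of $S'$. Both $R$ and $R\cup L_1$ are clades of $S'$ disjoint from $c$. If a match exists, its $c$-lines are therefore frozen at $R$, and they keep $D(a,o)-D(a,b)$ constant for $a\in L_2$, $b\in L_1$ and $o\in R$.

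Apply Lemma 6 and then Lemma 5. By Lemma 4(2), $M$ is constant along the limit curve. This excludes type (i), and $n_L\ge7$ excludes type (ii). ∎

### Identifying the branch lengths

We now show that the only self-match is the diagonal. We regard the parameter space of a collapsed or contracted tree as a hyperplane in that of $S$.

**Lemma 8 (Descent).** *Let $\mathcal Z$ be a self-match of $S$ with $n\ge6$, let $c$ be a cherry, and let $\nu\in\{0,1\}$, with $c^+\ne\rho$ if $\nu=1$. Let $T$ be the tree obtained by setting $x_c=\nu$.*

1. *Suppose $\mathcal Z$ contains a point $(x,x')$ with $x$ regular and $x_c=\nu$. Suppose also that $h_2(x')\ne2$ if $\nu=0$, and $h_1(x')\ne0$ if $\nu=1$. Then $\mathcal Z$ contains a self-match of $T$.*
2. *If $\mathcal Z$ contains the diagonal of $T$, then $\mathcal Z$ is the diagonal of $S$.*

*Proof.* A component $\mathcal Z_0$ of $\mathcal Z\cap\{x_c=\nu\}$ through the given point has dimension $d-1$. On it $G_c=0$ or $W_c=0$, according to $\nu$. By (9), $x'_c=\nu$ near the point, and hence on all of $\mathcal Z_0$.

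Near the point, $x'$ determines $x$ because $x$ is regular. So the second projection of $\mathcal Z_0$ has dimension $d-1$. By Lemma 1 for $T$, so does its image under $F_S$. Hence so does the first projection. This proves part 1.

For part 2, Lemma 1 shows that the diagonal of $T$ contains a point $(x,x)$ with $x$ regular for $F_S$. Near that point, $F_S(x)=F_S(x')$ forces $x=x'$. Since $\mathcal Z$ is irreducible, it is the diagonal. ∎

**Lemma 9 (Contracting a cherry).** *Let $S$ have sides $L,R$ with $R$ binary. Assume that $n_L\ge5$, or that $n_L=4$ and $R$ contains a triple. For any cherry $c$ in $L$, every self-match of $S$ contains a self-match of the tree with $c$ contracted.*

*Proof.* Evaluate (9) at $x'$. Along every $c$-line, with dots denoting derivatives in $s$,
$$\dot P_c\,(G_c\dot W_c-\dot G_cW_c)=\dot G_c\dot W_c.\tag{13}$$
This identity is unchanged when $s$, $G_c$ or $W_c$ is rescaled. Apply Lemmas 6 and 5 to the $c$-lines. By Lemma 4, the limit curve $\gamma$ satisfies (13) with $M$ in place of $G_c$ and $u_c-u_{c^+}$ in place of $W_c$.

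If $\gamma$ moves a cherry $c'\ne c$, both functions are nonzero multiples of $x_{c'}$. Then the left side of (13) vanishes and the right side does not. If $\gamma$ has type (ii), the right side vanishes. The left side does not, since $P_c=x_c-x_{c'}$ is a nonzero multiple of $u_L$. So $\gamma$ moves $x_c$ alone.

Continue $\gamma$, avoiding $x_c=0$, to the point $x^1$ where $x_c=1$. By Lemma 2 and Hurwitz's theorem, $\theta^{-1}\cdot\gamma_\theta$ reaches a point $x^\theta$ with $x_c^\theta=1$, and $x^\theta\to x^1$.

Take a maximal minor of the Jacobian of $F_S$ that is nonzero at the point $p$ of Lemma 6. Its restriction to $\Phi\cap\{x_c=1\}$ is a nonzero polynomial over $\mathbb Q$. Its leading form is nonzero at $x^1$, by algebraic independence. So $\theta\cdot x^\theta$ is regular for large $\theta$.

Fix such a $\theta$. The minor has isolated zeros along $\gamma_\theta$, so we may take the path of continuation to avoid them. Now $\gamma_\theta$ is a limit of $c$-lines. By Lemma 2 and Hurwitz's theorem again, some $c$-line reaches a regular point with $x_c=1$. Lemma 8(1) applies. ∎

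**Lemma 10 (Collapsing a cherry).** *Let $S$ be binary with sides $L,R$. Let $c$ be a cherry that equals $L$ or is a child of a triple or fork in $L$. Assume one of the following:*

- *$n_L\ge6$;*
- *$n_L\in\{4,5\}$ and $R$ contains a triple;*
- *$n_L\in\{2,3\}$ and $n_R\ge5$.*

*Then every self-match $\mathcal Z$ of $S$ contains a self-match of the tree with $c$ collapsed.*

*Proof.* Use Lemma 9 to contract all other cherries in $L$, if there are any. This gives a self-match $\mathcal Z_1\subseteq\mathcal Z$ of a tree $S_1$. Let $T$ be $S_1$ with $c$ collapsed.

It suffices to find a self-match of $T$ in $\mathcal Z_1$. Indeed, the parameter space of $T$ contains the second point of Lemma 1, where $F_S$ is regular and $h_2\ne2$. So a generic point of such a self-match satisfies the hypotheses of Lemma 8(1) for $S$.

Take limits of the $c$-lines of $\mathcal Z_1$ at regular points of the hyperplane $x_c=0$. If one of these limits leaves the hyperplane, Hurwitz's theorem gives a $c$-line that meets the hyperplane at a regular point. Then Lemma 8(1) finishes the proof.

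Suppose instead that all these limits lie in the hyperplane. They are then lines of $T$, frozen at $R$, and there is one through every generic point. We derive a contradiction.

If $n_L=2$, then $T$ is reduced with large side $R$. Lemma 5 gives a curve that moves only a cherry $c'$ of $R$. This changes $P_{c'}$, although the lines are frozen at $R$.

If $n_L\ge3$, then $c$ has a leaf sibling $e$ in $S_1$, so $P_c=x_c-1$. By (9), on $\mathcal Z_1$ we have $x_c=x'_c$ and $h_k(x)=h_k(x')$. Hence $h_1$ and $h_2$ are constant along the $c$-lines and along their limits. Note that $h_1$ is the entry $D(c,e)$ of $T$.

For $n_L=3$, the tree $T$ is reduced with large side $R$. For $n_L\ge5$, Lemma 6 trims $T$ to a reduced tree with large side $L$. In both cases Lemmas 4(2) and 5 give a curve along which $M$ is constant, so it is not of type (i). It is not of type (ii) either, since the large side has at least five leaves or at most one cherry.

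The case $n_L=4$ remains. By Lemma 6 we may replace $R$ by a cherry. Put $Y=x_L$, $Z=x_R$ and $\alpha=\alpha_L$. Since $\alpha_L^+(k)=(1-Z)y(k+1)+Zy(k+2)$, formula (8) gives
$$\alpha(2)=2+\tfrac23YZ,\qquad \alpha(3)=\tfrac83+\tfrac23YZ-\tfrac2{15}Y^3Z,$$
$$\alpha(4)-\alpha(3)=\tfrac59-\tfrac4{45}Y^3Z+\tfrac1{225}Y^6(2Z-5).$$
The Jacobian of the last two functions is not identically zero, as their lowest terms in $Y$ show. So if both are constant along a curve through a generic point, then $Y$ and $Z$ are constant.

If $L$ is a fork in $S$, then $h_1=\alpha(3)$ and $h_2=\alpha(4)$. As $Y,Z$ are the only variables left, this is already a contradiction.

Otherwise $K=c^+$ is a cherry of $T$ strictly below $L$. With $X=x_K$, (8) gives
$$h_1-2=X(\alpha(3)-2),\qquad h_2-h_1-\tfrac23=X^3\big(\alpha(4)-\alpha(3)-\tfrac23\big).\tag{14}$$
Thus $X$ cannot be constant. It is affine by (9), so we use it as the parameter of the line.

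Since $W_K=(1-X)\alpha(2)$ is affine, $YZ$ is a rational function of $X$ with no pole at 0. The constant $h_1-2$ is generically nonzero. So the first equation of (14) shows that $Y^3Z$ is rational with a simple pole at 0. Hence $Y^2$ is rational with a pole at 0.

The second equation now shows that $Y^6(2Z-5)$ is rational with a pole of order at most 3 at 0. It follows that $Z$ is rational, and then that $Y$ is rational. But then $Y$ has a pole at 0 and $Z$ vanishes there. So $Y^6(2Z-5)$ has a pole of order at least 6, a contradiction. ∎

**Lemma 11 (Base case).** *Suppose that $R$ is a leaf, $n_L=6$, and every vertex has at most one internal child. Then the only self-match is the diagonal.*

*Proof.* Let $\mathcal Z$ be a self-match, and let $\xi$ collect the variables strictly below $L$. Each internal $v<L$ has a leaf sibling. By (3) and (4), there is an observable that contains the monomial $x_v$ and involves only variables at or below $v$. These observables form a triangular system in $\xi$ with generically invertible Jacobian. So near a generic point of $\mathcal Z$, $\xi'$ is a function of $\xi$.

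Through such a point, $\mathcal Z$ therefore contains an algebraic curve on which $\xi$ and $\xi'$ are constant and $x_L$ is not. Let $x_L\to\infty$ along this curve. By Lemma 4(1), $x'_L\to\infty$ and $u_v(x)/u_v(x')\to1$ for all $v$. Then (10) gives $x_v^{n_v-1}=(x'_v)^{n_v-1}$ for $v<L$.

By irreducibility, $x'_v=\zeta_vx_v$ on $\mathcal Z$ for fixed roots of unity $\zeta_v$. Comparing coefficients of the monomial $x_v$ in the observables above gives $\zeta_v=1$. Thus $\xi'=\xi$.

Fix a generic $\xi$. We use the polynomial form of Lüroth's theorem [9]: a field between $\mathbb C$ and $\mathbb C(x_L)$ that contains a nonconstant polynomial is generated by one polynomial. Let $g$ generate the field of the entries of $F_S(\xi,x_L)$, with $g$ monic and $g(0)=0$. Every entry is then a polynomial in $g$.

The observables $U_\rho$ and $U_L$ have degrees 15 and 10, so $\deg g$ is 1 or 5. By (11), an entry $D(a,b)$ with most recent common ancestor $L$ has degree 15, no terms of degrees 11 to 14, and a nonzero term of degree 6. If $\deg g=5$, the gap forces $g=x_L^5$, which is incompatible with the term of degree 6. So $\deg g=1$ and $x'_L=x_L$. ∎

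### Proof of Theorem 1

We first show that every self-match $\mathcal Z$ of $S$ is the diagonal. Since $n\ge13$, one side $L$ has at least seven leaves. We simplify the tree in four steps.

1. If $L$ contains no triple, collapse a cherry of a fork in $L$. Now $L$ contains a triple and has at least six leaves.
2. Collapse cherries in $R$ until $R$ is a leaf, using Lemma 10 with the sides exchanged.
3. Collapse cherries of triples or forks in $L$ until $n_L=6$, without ending with two children of size 3. That outcome can arise only from children of sizes 4 and 3, and in that case we collapse the cherry in the smaller child. It cannot have arisen in step 1, where $L$ had no triple.
4. Contract all remaining cherries. Every vertex now has at most one internal child.

By Lemmas 9 and 10, we obtain nested self-matches of the successive trees inside $\mathcal Z$. The last is the diagonal by Lemma 11. Applying Lemma 8(2) backwards, so is $\mathcal Z$.

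Now suppose $F_S(x)=F_{S'}(x')$ with $x,x'\in(0,1)^{n-2}$. Then $S$ and $S'$ have the same unrooted topology. For each of the finitely many $S'$ for which such a coincidence occurs, consider the irreducible components of the complex variety $\{F_S(x)=F_{S'}(x')\}$.

If a component has dense first projection, its image under $F_S$ has dimension $n-2$ by Lemma 1. Its second projection is then dense too. Both maps are generically regular, so the component has dimension $n-2$ and is a match. By Lemma 7 and the first part of the proof, it can only be the diagonal of $S$.

Every other component therefore projects into a proper algebraic subset. Choose $Q_S\ne0$ vanishing on all these subsets. This proves the first claim.

Taking $S'=S$ shows that $F_S$ is generically injective over $\mathbb C$. In characteristic zero such a map is birational onto the closure of its image, which proves the second claim. ∎

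### Proof of Theorem 2

Enlarge the exceptional set in two ways. First, exclude the points that are not regular. Second, exclude all $x$ for which $F_S(x)$ lies in the Zariski closure of the image of a facet of $[0,1]^{n-2}$ under some $F_{S'}$. These images have dimension at most $n-3$, so by Lemma 1 the exceptional set is still a proper algebraic subset.

By Theorem 1, $(S,x)$ is then the only zero of $\|F_{S'}(x')-F_S(x)\|$ on a finite union of compact cubes. Since $\hat\delta^m\to F_S(x)$ almost surely, the minimizer converges to $(S,x)$.

For large $m$ the minimizer is interior, and its first-order condition gives
$$\hat x-x=\big((J^{\top}J)^{-1}J^{\top}+o(1)\big)\big(\hat\delta^m-F_S(x)\big).$$
The central limit theorem for $\hat\delta^m$ completes the proof. ∎

## 5 Conclusion

For binary species trees on at least 13 species with generic branch lengths, the expected internode distances determine the rooted species tree and all of its internal branch lengths. We have not settled whether the same holds for all positive branch lengths and all $n\ge5$. A quantitative version would also be useful. Lower bounds on the separation between parameters, combined with control of the variances studied in [8], would show how many genes are needed to root a species tree from internode distances.
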